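# Flexible Linear Programs with Random Matrix Elements: A Volume Inequality for Independent Rows

Claude

*Autonomous unpublished manuscript*

A linear program with random matrix elements is considered in which the policy may be corrected, within a convex region, once the elements are known. When the rows are statistically independent, the probability that a feasible correction exists is shown to be at least the volume of the set of reliability levels at which the corresponding chance constraints can be met. The inequality covers equations, allows any distribution within each row, and is exact when only the right-hand sides are random. It follows that, for independent rows, the probability guarantees of static robust optimization remain valid for fully adjustable policies and uncertain equations. This conclusion can fail under column dependence. A weaker bound is proved for dependence confined to groups of rows.

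## SCOPE

Friedman and Reklaitis (1975a, b) asked how much room for later correction must be bought to make a plan safe when the matrix of a linear program is uncertain. Their answer protects against every combination of errors within given intervals. A constraint with $n$ comparable uncertain elements then receives a margin proportional to $n$, although independent errors largely cancel and typically total about $\sqrt n$.

For a policy fixed in advance, robust optimization exploits this cancellation without detailed statistical information. A fixed policy, however, cannot in general satisfy an uncertain equation such as a material balance. The policy must respond to the errors, and once it does, the errors it multiplies need no longer cancel. The question studied here is whether margins that are safe for fixed policies remain safe when any number of uncertain equations must be solved simultaneously.

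## CONCLUSIONS AND SIGNIFICANCE

For independent rows and a convex region of corrections, the answer is yes. The main result, Proposition 2, compares the two classical models of probabilistic programming. It bounds the probability of feasibility in the two-stage model from below by a volume defined by individual chance constraints. No normality, moment, or rank assumption is needed.

Proposition 3 gives the consequence for design. Suppose each row has a compact convex uncertainty set that protects fixed policies with risk $\gamma_i$, both tails being counted for an equation. Any compact convex region that accommodates these sets then accommodates the actual system with probability at least $\prod_i(1-\gamma_i)$. This bound is best possible, and it holds even if the actual rows almost never lie in the sets.

For $M$ rows of independent, mean zero errors in known intervals, a radius $\sqrt{2\ln(2M/\gamma)}$ therefore suffices for total risk $\gamma$. A linear program of polynomial size gives a sufficient condition for this guarantee. Conservation laws within columns can invalidate it, as Proposition 4 shows. Proposition 5 gives larger margins that are safe when the rows fall into independent groups.

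---

Earlier work on random linear programs is organized around three models.

The two-stage program (Dantzig, 1955) permits a correction after the data are observed. Its classical bounds (Madansky, 1960) rest on convexity of the optimal value in the right-hand side, a property that fails for the matrix elements. Sampling methods (Calafiore and Campi, 2005) can handle random matrices but require samples from the true distribution. Comparison inequalities for normally distributed matrices are due to Gordon (1985) and, for rows with different covariances, to Akhtiamov et al. (2024).

The chance constrained program (Charnes and Cooper, 1959) fixes the policy and prescribes a reliability for each row. It involves only the distribution of one row at one policy.

The robust program replaces distributions by uncertainty sets. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) showed that sets of very small probability can protect a fixed policy with very high probability. Bertsimas et al. (2018) characterized such sets by a quantile condition, and Bertsimas et al. (2021) gave guarantees for general convex sets. These results concern a fixed decision and constraints concave in the uncertainty. For inequalities with separate compact uncertainty sets, adjustment adds nothing to the robust model (Ben-Tal et al., 2004), so the static theory is sufficient. It does not cover uncertain equations.

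For equations, two general arguments are immediate. One enlarges each set until it contains the actual row, which can require a radius of order $\sqrt n$. The other applies the static guarantee to $2^M$ extreme policies, which requires a radius of order $\sqrt M$. The results below reduce the radius to the static order $\sqrt{\ln M}$.

## LINEAR PROGRAMS WITH RANDOM ROWS

For $y\in\mathbb R^N$ and $i=1,\dots,M$, write the nominal and actual rows as

$$m_i(y)=\sum_j a_{ij}y_j-b_i,\qquad f_i(y)=m_i(y)+\sum_j\delta a_{ij}\,y_j-\delta b_i .$$

The rows are divided into equations $\mathcal E$ and inequalities $\mathcal I$:

$$f_i(y)=0\quad(i\in\mathcal E),\qquad f_i(y)\le 0\quad(i\in\mathcal I).\tag{1}$$

The rows are called *independent* if their coefficient vectors are mutually independent. Nothing is assumed about the joint distribution within a row.

Let $K$ be a closed convex set of available policies. In the model of Friedman and Reklaitis it is the box $x-z^-\le y\le x+z^+$ around a plan $x$. Define

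$$\pi(K)=\operatorname{Prob}\big(\text{system (1) has a solution in }K\big).$$

For reliability levels $u\in(0,1)^M$, the chance constraints corresponding to (1) are

$$\begin{aligned}\operatorname{Prob}(f_i(y)<0)\le u_i&\le \operatorname{Prob}(f_i(y)\le0)&&(i\in\mathcal E),\\ u_i&\le \operatorname{Prob}(f_i(y)\le 0)&&(i\in\mathcal I).\end{aligned}\tag{2}$$

For continuous distributions the first line reads $\operatorname{Prob}(f_i(y)\le0)=u_i$. The *reliability set* is

$$Q(K)=\{u\in(0,1)^M:\text{ system (2) has a solution in }K\}.$$

By Fatou's lemma, $\operatorname{Prob}(f_i(y)<0)$ is lower semicontinuous in $y$ and $\operatorname{Prob}(f_i(y)\le0)$ is upper semicontinuous. For compact $K$, the set $Q(K)$ is therefore relatively closed. The set of coefficient arrays for which (1) is solvable is also closed. For general $K$, both sets are increasing unions of those obtained by intersecting $K$ with balls, so both are measurable.

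## THE VOLUME INEQUALITY

The argument begins with a counting statement. Consider $M$ lists, each with entries numbered $1,\dots,n$. Suppose every member $y$ of an arbitrary set $Y$ gives every entry one of the signs $-$, $0$, $+$.

A *selection* $e=(e_1,\dots,e_M)$ takes one entry from each list. It is *blocked* if there is a vector $\tau\in\{-,+\}^M$ such that, for every $y\in Y$, at least one selected entry $e_i$ has sign $\tau_i$.

A vector $k\in\{0,\dots,n-1\}^M$ is *attained* if there is a single $y\in Y$ at which every list $i$ has at most $k_i$ negative entries and at most $n-1-k_i$ positive entries.

**Proposition 1.** The number of attained vectors does not exceed the number of unblocked selections.

*Proof:* Let $V$ be the space of real polynomials in $t_1,\dots,t_M$ of degree at most $n-1$ in each variable. Its dimension is $n^M$. Give entry $l$ of list $i$ two real parameters $\mu_{il}$ and $\nu_{il}$.

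For each attained $k$, fix a witness $y$. Choose disjoint sets $L_i,R_i\subset\{1,\dots,n\}$ of sizes $k_i$ and $n-1-k_i$, containing respectively all negative and all positive entries of list $i$ at $y$. Entries of sign zero fill the remaining places. Put

$$G_k(t)=\prod_{i=1}^M\ \prod_{l\in L_i}(t_i-\mu_{il})\prod_{l\in R_i}(1-\nu_{il}t_i)\ \in V .$$

Let $\Delta(\mu,\nu)$ be the determinant of the matrix, indexed by attained vectors $k$ and $k'$, whose elements are the coefficients of $t_1^{k'_1}\cdots t_M^{k'_M}$ in $G_k$. At $\mu=\nu=0$, the polynomial $G_k$ is the monomial $t_1^{k_1}\cdots t_M^{k_M}$, so $\Delta(0,0)=1$. Thus $\Delta$ is a nonzero polynomial, and the $G_k$ are linearly independent wherever $\Delta\ne0$.

Next, fix a vector $\tau$ for each selection $e$. Take a blocking vector if $e$ is blocked and any vector otherwise. Define a point $\theta(e)\in\mathbb R^M$ by

$$\theta_i(e)=\begin{cases}\mu_{ie_i}&\text{if }\tau_i=-,\\ 1/\nu_{ie_i}&\text{if }\tau_i=+.\end{cases}$$

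At the parameter values $\mu_{il}=l$, $\nu_{il}=1/l$, these points form the grid $\{1,\dots,n\}^M$. By Lagrange interpolation, evaluation at the points is then a bijection from $V$ to $\mathbb R^{n^M}$. It remains a bijection for all parameters in an open neighborhood. Fix parameters in that neighborhood with $\Delta\neq0$.

Let $W\subset V$ consist of the polynomials that vanish at $\theta(e)$ for every blocked $e$. Since evaluation is a bijection, $\dim W$ equals the number of unblocked selections.

Finally, let $k$ be attained and $e$ blocked. At the witness for $k$, some entry $e_i$ has sign $\tau_i$. If $\tau_i=-$, then $e_i\in L_i$; otherwise $e_i\in R_i$. In either case the corresponding factor of $G_k$ vanishes at $\theta(e)$. Hence the linearly independent polynomials $G_k$ all lie in $W$. ∎

Note that dimension counting of this general kind is familiar from algebraic proofs of the Sauer–Shelah lemma (Frankl and Pach, 1983; Smolensky, 1997). The device needed here is to give each entry two roots. Separating the roots proves independence, while merging them permits interpolation.

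**Proposition 2.** If the rows are independent and $K$ is closed and convex, then

$$\pi(K)\ \ge\ \operatorname{Vol}Q(K).\tag{3}$$

Equality holds if only the right-hand sides are random.

*Proof:* Each inequality may be replaced by $f_i(y)+w_i=0$ with a new variable $w_i\ge0$. This leaves $\pi$ unchanged and does not shrink $Q$. Indeed, if $0<u_i\le\operatorname{Prob}(f_i(y)\le0)$, the smallest $u_i$-quantile of $f_i(y)$ is finite and nonpositive, and its negative serves as $w_i$. By exhaustion with balls, it is therefore enough to treat equations and a nonempty compact $K$.

Fix $\varepsilon\in(0,1)$. Partition the affine functions into countably many Borel cells so that two functions in one cell differ by at most $\varepsilon$ on $K$. Choose a representative of each cell. Let $p_{ic}$ be the probability that $f_i$ lies in cell $c$, and take $n$ so large that

$$\sum_c\lfloor np_{ic}\rfloor\ge(1-\varepsilon)n,\qquad i=1,\dots,M.$$

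Form list $i$ from $\lfloor np_{ic}\rfloor$ copies of the representative of each cell $c$, and pad it to length $n$ with zero functions. At $y\in K$, give an entry $g$ the sign $-$ if $g(y)<-\varepsilon$, the sign $+$ if $g(y)>\varepsilon$, and the sign $0$ otherwise.

If a representative has sign $-$ at $y$, every function in its cell is negative there. List $i$ consequently has at most $n\operatorname{Prob}(f_i(y)<0)$ negative entries. Likewise, it has at most $n\operatorname{Prob}(f_i(y)>0)$ positive entries.

Suppose $u\in Q(K)$ and $k_i<nu_i<k_i+1$ for integers $k_i$. At a solution of (2), list $i$ has fewer than $k_i+1$ negative entries and fewer than $n-k_i$ positive entries, so $k$ is attained. Apart from a null set, $Q(K)$ is thus covered by cubes of side $1/n$ indexed by attained vectors. Proposition 1 gives at least $n^M\operatorname{Vol}Q(K)$ unblocked selections.

For each unblocked selection $g=(g_1,\dots,g_M)$, some $y\in K$ satisfies $|g_i(y)|\le\varepsilon$ for all $i$. Otherwise the compact convex set $g(K)$ could be strictly separated from $[-\varepsilon,\varepsilon]^M$, giving $\lambda$ with

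$$\sum_i\lambda_ig_i(y)>\varepsilon\sum_i|\lambda_i|\qquad\text{for all }y\in K.$$

At every $y$ some index would then satisfy $\lambda_ig_i(y)>\varepsilon|\lambda_i|$. The signs of $\lambda$, chosen arbitrarily where $\lambda_i=0$, would block the selection.

At most $M\varepsilon n^M$ selections contain a padding entry. Every other selection corresponds to a tuple of cells $(c_1,\dots,c_M)$, and one tuple accounts for at most $n^M\prod_ip_{ic_i}$ selections. By independence, $\prod_ip_{ic_i}$ is the probability that the actual rows fall in those cells. Consequently,

$$\operatorname{Prob}\Big(\min_{y\in K}\max_i|f_i(y)|\le2\varepsilon\Big)\ge\operatorname{Vol}Q(K)-M\varepsilon .$$

Letting $\varepsilon$ decrease to zero proves (3).

If only the right-hand sides are random, let $\psi_i$ be the quantile function of $-\delta b_i$. For almost every $u$, system (2) is system (1) with $-\delta b_i$ replaced by $\psi_i(u_i)$. When $u$ is uniform on the cube, these replacements have the same joint distribution as the originals. This proves equality. ∎

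Note that (3) is elementary if all rows are inequalities, since they can then be replaced by their chance constraints one at a time. That argument breaks down for equations, because the first replacement leaves a set that need not be convex or connected.

**Corollary 1.** Let the rows be independent, $K$ compact and convex, and $C$ a continuous convex cost. Let $v$ be the minimum of $C$ over $K$ subject to (1), and $v^*(u)$ its minimum subject to (2), each being $+\infty$ if there is no solution. Then, for every real $t$,

$$\operatorname{Prob}(v\le t)\ge\operatorname{Vol}\{u:v^*(u)\le t\},\qquad\text{and}\qquad E(v)\le\int_{(0,1)^M}v^*(u)\,du .$$

*Proof:* Apply (3) to $\{y\in K:C(y)\le t\}$. Both optimal values are bounded below, so integration over $t$ gives the second assertion. ∎

The expected cost after correction is thus at most the average cost of the chance constrained programs.

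## SAFE FLEXIBILITY REGIONS

For each row let $P_i$ be a nonempty compact convex set of affine functions. Call $K$ *adequate* if (1) has a solution in $K$ whenever each $f_i$ is replaced by any $h_i\in P_i$. The static guarantee for these sets is that, at each fixed $y\in K$,

$$\begin{aligned}\operatorname{Prob}\Big(f_i(y)>\max_{h\in P_i}h(y)\Big)&\le\gamma_i^+&&(\text{all }i),\\ \operatorname{Prob}\Big(f_i(y)<\min_{h\in P_i}h(y)\Big)&\le\gamma_i^-&&(i\in\mathcal E).\end{aligned}\tag{4}$$

This is the quantile condition of Bertsimas et al. (2018). Put $\gamma_i^-=0$ for $i\in\mathcal I$, and assume $\gamma_i=\gamma_i^++\gamma_i^-<1$.

**Proposition 3.** If the rows are independent, (4) holds, and $K$ is compact, convex, and adequate, then

$$\pi(K)\ge\prod_{i=1}^M(1-\gamma_i).\tag{5}$$

For every $M$ and every such choice of risks, there is an instance with equality.

*Proof:* Fix $u$ with $\gamma_i^-<u_i<1-\gamma_i^+$ for all $i$. By Proposition 2 it suffices to show that $u\in Q(K)$.

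For $y\in K$, let $H_i(y)$ consist of the functions $h\in P_i$ satisfying

$$\operatorname{Prob}(f_i(y)<h(y))\le u_i\le\operatorname{Prob}(f_i(y)\le h(y)),$$

where the left inequality is omitted for $i\in\mathcal I$. For an equation, (4) places every $u_i$-quantile of $f_i(y)$ in the interval $\{h(y):h\in P_i\}$. For an inequality, a maximizer of $h(y)$ qualifies. Hence $H_i(y)$ is nonempty. It is convex because its definition restricts $h(y)$ to an interval, and its graph is closed by Fatou's lemma.

For $h=(h_1,\dots,h_M)$, let $F(h)$ be the set of solutions in $K$ of the system with rows $h_i$. It is nonempty and convex, and its graph is closed. By the theorem of Kakutani (1941), a correspondence with these properties from a compact convex Euclidean set to itself has a fixed point. Apply this on $K\times\prod_iP_i$ to

$$(y,h)\mapsto F(h)\times\prod_iH_i(y).$$

At a fixed point, $h_i(y)=0$ for equations and $h_i(y)\le0$ for inequalities. Since $h_i\in H_i(y)$, the policy $y$ solves (2).

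For equality in (5), take $K=[-1,1]^M$, $f_i(y)=y_i-\delta b_i$, and $P_i=\{y_i-t:|t|\le1\}$. Let $\delta b_i$ equal $-2$, $2$, or $0$ with probabilities $\gamma_i^+$, $\gamma_i^-$, and $1-\gamma_i$. ∎

The same bound applies to successive corrections. Divide the rows into stages $1,\dots,T$ and write $y=(y^1,\dots,y^T)$. Suppose the rows of stage $t$, and the members of their sets $P_i$, involve only $y^1,\dots,y^t$. These rows are observed just before $y^t$ is chosen.

**Corollary 2.** Let the rows be independent, let $K$ be compact and convex, and let (4) hold. If some sequential strategy produces a solution in $K$ for all rows drawn from the sets $P_i$, then some sequential strategy solves the actual system in $K$ with probability at least $\prod_i(1-\gamma_i)$.

*Proof:* Put $K_T=K$. Let $K_{t-1}$ consist of the histories $(y^1,\dots,y^{t-1})$ that, for every choice of stage $t$ rows from their sets, extend to a point of $K_t$ satisfying those rows. As an intersection of projections, it is compact and convex. The hypothesis puts the empty history in $K_0$.

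Given a history in $K_{t-1}$, the corresponding section of $K_t$ is adequate for stage $t$. Its points extend to points of $K$, so (4) holds on it. The stage $t$ rows are independent of the history. Apply Proposition 3 conditionally at each stage, choose the solution of least norm when one exists, and multiply the bounds. ∎

The three patterns of dependence distinguished by Friedman and Reklaitis can now be considered.

### Case 1: Independent Elements

Suppose all errors are independent with mean zero, $|\delta a_{ij}|\le\alpha_{ij}$, and $|\delta b_i|\le\beta_i$. Let $P_i$ consist of the functions

$$m_i(y)+\sum_j\alpha_{ij}\zeta_jy_j-\beta_i\zeta_0,\qquad \|\zeta\|_\infty\le1,\quad\|\zeta\|_2\le\Omega ,$$

where $\zeta$ has one component for each of the $N_i$ uncertain coefficients of the row.

The maximum of a linear form $w\cdot\zeta$ over this set is the minimum of $\|w'\|_1+\Omega\|w''\|_2$ over decompositions $w=w'+w''$. The error associated with $w'$ never exceeds the first term. By the inequality of Hoeffding (1963), the error associated with $w''$ exceeds the second term with probability at most $e^{-\Omega^2/2}$. This is the argument of Ben-Tal and Nemirovski (2000), and it gives (4) with that risk in each tail. For $0<\gamma<1$, choose

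$$\Omega=\sqrt{2\ln(2M/\gamma)} .\tag{6}$$

Every compact convex adequate region then has $\pi(K)\ge1-\gamma$, whatever the distributions within the intervals. The same holds for the larger polyhedral sets of Bertsimas and Sim (2004), in which $\|\zeta\|_2\le\Omega$ is replaced by $\|\zeta\|_1\le\Omega\sqrt{N_i}$.

### Case 2: Dependence within Rows

Propositions 2 and 3 apply unchanged. Suppose, for instance, that the rows are independent and normal, with $f_i(y)$ having mean $m_i(y)$ and standard deviation $\sigma_i(y)$. Singular covariances are allowed, so the errors in a row may obey exact linear relations. Inequality (3) says that $\pi(K)$ is at least the probability that

$$m_i(y)+\sigma_i(y)\xi_i=0\quad(i\in\mathcal E),\qquad m_i(y)+\sigma_i(y)\xi_i\le0\quad(i\in\mathcal I)\tag{7}$$

has a solution in $K$, where the $\xi_i$ are independent standard normal variables. One random variable per row thus replaces the entire random matrix.

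### Case 3: Dependence within Columns

For a fixed policy, the risks of separate rows can be added regardless of dependence. This is false for adjustable policies.

**Proposition 4.** For every $n\ge50$ there is a system of $n+1$ equations with independent columns, the errors in each column summing to zero, and an adequate box $K$ satisfying (4), such that

$$\sum_i\gamma_i\le2e^{-n/72}\qquad\text{but}\qquad\pi(K)\le e^{-n/32}.$$

*Proof:* Let $\delta_1,\dots,\delta_n$ be independent and equally likely to be $\pm\frac12$. Consider

$$(1+\delta_j)y_j=1\quad(j=1,\dots,n),\qquad -\sum_{j=1}^n\delta_jy_j-y_{n+1}=0,$$

with $K=[\frac23,2]^n\times[-\frac n6,\frac n6]$. For the first $n$ rows, let $P_j$ allow every error in $[-\frac12,\frac12]$, so that $\gamma_j=0$. For the last row, allow every vector of errors in the first $n$ coefficients with length at most $\sqrt n/12$. Hoeffding's inequality gives (4) with risk $e^{-n/72}$ in each tail. The box is adequate because the first $n$ equations give $y_j\in[\frac23,2]$, and then $|y_{n+1}|\le(\sqrt n/12)(2\sqrt n)=n/6$.

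In the actual system, $y_{n+1}=-\sum_j\delta_j/(1+\delta_j)$. The summands are independent and equally likely to be $1$ or $-\frac13$. Their sum has mean $n/3$, and Hoeffding's inequality bounds the probability of $y_{n+1}\le n/6$ by $e^{-n/32}$. ∎

A guarantee survives when dependence is confined to small groups of rows, such as the balances of one process unit.

**Proposition 5.** Suppose all rows are equations and form mutually independent groups of at most $r$ rows. Let $K$ be closed and convex, and let $\rho_i>0$. If for every $s\in\{-1,1\}^M$ there is a fixed policy $y(s)\in K$ with

$$\operatorname{Prob}\big(|f_i(y(s))-s_i\rho_i|>\rho_i/3\big)\le\eta,\qquad i=1,\dots,M,$$

then $\pi(K)\ge1-2(2M^2)^{r+1}\eta$.

*Proof:* Scale the rows so that $\rho_i=1$, and write $q(s)=f(y(s))\in\mathbb R^M$. Let $T$ be the least positive integer with $(3/2)^T\ge M$. Then $2^T\le2M^2$. Start from each of the $2M$ vectors $d^0$ having one component $\pm\frac23$ and the others zero, and iterate

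$$s^t=\operatorname{sign}d^t,\qquad d^{t+1}=\tfrac12\big(3d^t-q(s^t)\big),\qquad t=0,\dots,T-1,$$

with $\operatorname{sign}0=1$. Call a step *faulty* in row $i$ if $|q_i(s^t)-s^t_i|>\frac13$.

Fix a start and a row $i$, and condition on all rows outside its group. By induction, $s^0,\dots,s^t$ are determined by their components in that group. Thus $s^t$ belongs to a set of at most $2^{r(t+1)}$ vectors that depends only on the outside rows. By independence, step $t$ is faulty in row $i$ with probability at most $2^{r(t+1)}\eta$. Summing over steps, rows, and starts bounds the probability of any fault by $4M^22^{rT}\eta\le2(2M^2)^{r+1}\eta$.

If no step is faulty, induction gives $\|d^t\|_\infty\le\frac23$ throughout. Since $d^t=\frac13q(s^t)+\frac23d^{t+1}$, each start can be written as

$$d^0=(1-\theta)\bar q+\theta d^T,\qquad \theta=(2/3)^T\le1/M,$$

with $\bar q$ in the convex hull of the $q(s)$. Suppose this hull excludes zero. Some $\lambda$ with $\|\lambda\|_\infty=1$ then satisfies $\lambda\cdot q(s)>0$ for all $s$. Every start would have $\lambda\cdot d^0>-\frac23\theta M\ge-\frac23$, whereas one start has $\lambda\cdot d^0=-\frac23$. Hence the hull contains zero, and a convex combination of the $y(s)$ solves (1). ∎

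Note that counting the possible histories of one group adapts the description length argument of Dwork et al. (2015).

To apply Proposition 5, suppose the groups are independent and the errors within each single row are as in Case 1. Let $\bar\sigma_i^2>0$ bound $\beta_i^2+\sum_j\alpha_{ij}^2y_j^2$ on $K$. By Hoeffding's inequality, risk $\gamma$ is assured if for every $s$ some policy in $K$ satisfies $m_i(y)=s_i\rho_i$ for all $i$, where

$$\rho_i=3\bar\sigma_i\sqrt{2(r+1)\ln(2M^2)+2\ln(4/\gamma)} .$$

The dependence on $r$ is not claimed to be best possible.

## SOLUTION PROCEDURES

Adequacy can be expressed through finitely many policies. Finite reductions for interval data are due to Friedman and Reklaitis (1975b) and Rohn (1981). The following form of Rohn's sign criterion is proved for completeness.

**Proposition 6.** A nonempty compact convex $K$ is adequate if and only if, for every $s\in\{-1,1\}^M$ with $s_i=-1$ on $\mathcal I$, there is $y(s)\in K$ such that

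$$s_ih(y(s))\ge0\qquad\text{for all }h\in P_i\text{ and all }i.\tag{8}$$

*Proof:* If some system $h$ is unsolvable, separation gives $\lambda$, nonnegative on $\mathcal I$, with $\sum_i\lambda_ih_i(y)>0$ on $K$. Take $s_i=-1$ where $\lambda_i\ge0$ and $s_i=1$ elsewhere. Then (8) is impossible. Conversely, if $K$ is adequate, repeat the fixed point argument of Proposition 3 with $H_i(y)$ the set of minimizers of $s_ih(y)$ over $P_i$. The fixed point satisfies (8). ∎

For polyhedral $P_i$, the least cost adequate box is therefore found by a linear program with $2^{|\mathcal E|}$ copies of the policy. A much smaller sufficient program results from the restriction

$$y(s)=\hat y+\sum_{k\in\mathcal E}s_kD^k .$$

Consider Case 1 with nonnegative policies and the polyhedral sets. By linear programming duality, the largest deviation from $m_i(y)$ allowed by $P_i$ is

$$\omega_i(y)=\min_{t\ge0}\Big\{\Omega\sqrt{N_i}\,t+\max(\beta_i-t,0)+\sum_j\max(\alpha_{ij}y_j-t,0)\Big\}.$$

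With $a_i$ denoting the nominal coefficient row, solve

$$\begin{aligned}\text{Minimize}\quad&cx+c^+z^++c^-z^-\\ \text{Subject to}\quad&m_i(x)=0\ \ (i\in\mathcal E),\qquad m_i(x)\le0\ \ (i\in\mathcal I),\\ &0\le z^-\le x,\qquad z^+\ge0,\\ &x-z^-\le\hat y-\sum_k|D^k|,\qquad \hat y+\sum_k|D^k|\le x+z^+,\\ &a_iD^i\ge|m_i(\hat y)|+\sum_{k\ne i}|a_iD^k|+\omega_i(x+z^+)\quad(i\in\mathcal E),\\ &-m_i(\hat y)\ge\sum_k|a_iD^k|+\omega_i(x+z^+)\quad(i\in\mathcal I).\end{aligned}\tag{9}$$

Here $k$ ranges over $\mathcal E$, and absolute values of vectors are componentwise. With auxiliary variables, (9) is a linear program with $O(M(M+N))$ variables and constraints.

Every $y(s)$ lies in the box, and $\omega_i$ is nondecreasing, so every feasible solution satisfies (8). With $\Omega$ at least the value in (6), its box therefore has $\pi(K)\ge1-\gamma$. The policies $y(s)$ serve only as a certificate. In operation, the correction is found by solving the observed system within the box.

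## EXAMPLE

Consider the $M$ coupled balances

$$y_i+\sum_j\delta a_{ij}y_j=1,\qquad i=1,\dots,M,$$

with nominal plan $x=(1,\dots,1)$. Let the errors be independent and normal with mean zero. Their variances may follow any pattern satisfying

$$\sum_j\sigma_{ij}^2\le\sigma^2,\qquad\sigma_{ij}^2\le\sigma^2/n .$$

System (7) becomes $y_i=1-\xi_i\sigma_i(y)$, where $\sigma_i(y)^2=\sum_j\sigma_{ij}^2y_j^2$. Take $\Omega$ from (6), and assume $\kappa=\sigma(1+\Omega/\sqrt n)<1$.

An $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $L\Omega$ with probability at most $e^{-\Omega^2/2}$ (Boucheron et al., 2013). The function $\sigma_i(\xi)$ has mean at most $\sigma$ and Lipschitz constant at most $\sigma/\sqrt n$. Also $\operatorname{Prob}(|\xi_i|>\Omega)\le e^{-\Omega^2/2}$. Hence, with probability at least $1-\gamma$, both $|\xi_i|\le\Omega$ and $\sigma_i(\xi)\le\kappa$ hold for all $i$.

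On this event, the continuous map

$$t\mapsto\big(\sigma_i(1-\xi_1t_1,\dots,1-\xi_Mt_M)\big)_{i=1}^M$$

takes the cube $[0,\sigma/(1-\kappa)]^M$ into itself, by the triangle inequality. A fixed point gives a solution $y_i=1-\xi_it_i$ of (7). By Proposition 2, the allowances

$$z_i^+=z_i^-=\frac{\Omega\sigma}{1-\kappa}\tag{10}$$

suffice for the actual system with probability at least $1-\gamma$.

For 1,000 balances, each with 400 errors of standard deviation 0.002, and $\gamma=0.01$, one obtains $\sigma=0.04$ and $\Omega\approx4.94$. An allowance of 0.21 is then sufficient. By comparison, ellipsoids large enough to contain the actual rows with this probability have radius above 20 standard deviations. They admit the array in which every error is $-0.002$, whose solution is $y_i=5$, and so they demand an allowance of at least 4.

The leading constant in (10) cannot be improved. Fix $\varepsilon>0$, let $M,n\to\infty$ with $\sigma\sqrt{2\ln M}\le1-\varepsilon$, and take $\gamma=1/\ln M$. Then (10) gives a positive solution with probability tending to one. For a full matrix with equal variances and $\sigma\to0$, Bizeul and Najim (2021) proved this conclusion and showed that the probability tends to zero when $\sigma\sqrt{2\ln M}\ge1+\varepsilon$. Akjouj and Najim (2022) obtained the same threshold for certain sparse patterns. Here the feasible side follows for every variance pattern satisfying the two stated bounds.

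## NOTATION

- $a_{ij},b_i$ = nominal coefficients
- $c,c^+,c^-$ = costs of the plan and of upward and downward flexibility
- $E(\ )$ = expectation
- $\mathcal E,\mathcal I$ = index sets of equations and inequalities
- $f_i,m_i$ = actual and nominal rows
- $K$ = convex region of available policies
- $M,N$ = numbers of rows and variables
- $N_i$ = number of uncertain coefficients in row $i$
- $P_i$ = uncertainty set of row $i$
- $Q(K)$ = reliability set
- $u_i$ = reliability level of row $i$
- $x,y$ = planned and corrected policies
- $z^+,z^-$ = flexibility allowances
- $\alpha_{ij},\beta_i$ = bounds on the errors $\delta a_{ij},\delta b_i$
- $\gamma_i,\gamma$ = row risk and total risk
- $\pi(K)$ = probability that a solution exists in $K$
- $\sigma_i(y)$ = standard deviation of $f_i(y)$
- $\Omega$ = radius of an uncertainty set

## LITERATURE CITED

Akhtiamov, D., D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A Novel Gaussian Min-Max Theorem and its Applications," arXiv:2402.07356 (2024).

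Akjouj, I., and J. Najim, "Feasibility of Sparse Large Lotka-Volterra Ecosystems," *J. Math. Biol.*, **85**, 66 (2022).

Ben-Tal, A., A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable Robust Solutions of Uncertain Linear Programs," *Math. Program.*, **99**, 351 (2004).

Ben-Tal, A., and A. Nemirovski, "Robust Solutions of Linear Programming Problems Contaminated with Uncertain Data," *Math. Program.*, **88**, 411 (2000).

Bertsimas, D., V. Gupta, and N. Kallus, "Data-Driven Robust Optimization," *Math. Program.*, **167**, 235 (2018).

Bertsimas, D., D. den Hertog, and J. Pauphilet, "Probabilistic Guarantees in Robust Optimization," *SIAM J. Optim.*, **31**, 2893 (2021).

Bertsimas, D., and M. Sim, "The Price of Robustness," *Operations Res.*, **52**, 35 (2004).

Bizeul, P., and J. Najim, "Positive Solutions for Large Random Linear Systems," *Proc. Amer. Math. Soc.*, **149**, 2333 (2021).

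Boucheron, S., G. Lugosi, and P. Massart, *Concentration Inequalities*, Ch. 5, Oxford Univ. Press (2013).

Calafiore, G., and M. C. Campi, "Uncertain Convex Programs: Randomized Solutions and Confidence Levels," *Math. Program.*, **102**, 25 (2005).

Charnes, A., and W. W. Cooper, "Chance-Constrained Programming," *Management Sci.*, **6**, 73 (1959).

Dantzig, G. B., "Linear Programming under Uncertainty," *Management Sci.*, **1**, 197 (1955).

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in Adaptive Data Analysis and Holdout Reuse," *Adv. Neural Inf. Process. Syst.*, **28** (2015).

Frankl, P., and J. Pach, "On the Number of Sets in a Null t-Design," *European J. Combin.*, **4**, 21 (1983).

Friedman, Y., and G. V. Reklaitis, "Flexible Solutions to Linear Programs under Uncertainty: Inequality Constraints," *AIChE J.*, **21**, 77 (1975a).

Friedman, Y., and G. V. Reklaitis, "Flexible Solutions to Linear Programs under Uncertainty: Equality Constraints," *AIChE J.*, **21**, 83 (1975b).

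Gordon, Y., "Some Inequalities for Gaussian Processes and Applications," *Israel J. Math.*, **50**, 265 (1985).

Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, **58**, 13 (1963).

Kakutani, S., "A Generalization of Brouwer's Fixed Point Theorem," *Duke Math. J.*, **8**, 457 (1941).

Madansky, A., "Inequalities for Stochastic Linear Programming Problems," *Management Sci.*, **6**, 197 (1960).

Rohn, J., "Strong Solvability of Interval Linear Programming Problems," *Computing*, **26**, 79 (1981).

Smolensky, R., "Well-Known Bound for the VC-Dimension Made Easy," *Comput. Complexity*, **6**, 299 (1997).
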